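\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\FW}{\mathbb{FW}}
\newcommand{\DD}{\mathcal{DD}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{When Partial Facial Reduction Reaches the Minimal Face:\\
A Dichotomy by Constraint Type for Binary Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial facial reduction looks for exposing matrices in an inexpensive subcone
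of the positive semidefinite cone, and it may stop short of the minimal face.
We determine the constraint types for which it never does. We consider
semidefinite relaxations of nonempty binary sets in which any two entries of
the matrix variable may be equated, any entry may be set to zero, and any tuple
of entries may be restricted to a member of a fixed finite list of rational
polyhedra.

For every such list, exactly one of two alternatives holds. In the first, the
diagonally dominant search, which needs only linear programming, finds the
minimal face of every relaxation in polynomial time. In the second, the
factor-width-$k$ search fails on some relaxation for every $k$, and deciding
Slater's condition is polynomial-time equivalent to exact feasibility of
general semidefinite programs, even when a feasible binary point is supplied.

The dividing line is a closure property under entrywise threshold maps. We
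make it explicit for lists of affine subspaces and for lists of polytopes in the
unit cube. A list of $0/1$ polytopes falls under the first alternative exactly
when each is the convex hull of a Horn relation. In particular, linear
programming finds the minimal face of the moment relaxation of a satisfiable
Horn formula at every level.
\end{abstract}

\section{Introduction}

A semidefinite program (SDP) that fails Slater's condition can be regularized
by restricting its variable to the minimal face of the positive semidefinite
(PSD) cone that contains the feasible set \cite{BW}. Facial reduction (FR)
finds this face through a sequence of exposing matrices, each of which solves
another semidefinite feasibility problem. We know of no polynomial-time
algorithm that decides such problems exactly; see \cite{Ramana,PK,TV} for their
complexity.

Permenter and Parrilo \cite{PP} proposed to search for exposing matrices in a
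subcone instead. The diagonally dominant (DD) cone gives a linear program (LP),
the scaled diagonally dominant (SDD) cone gives a second-order cone program,
and the factor-width-$k$ cone gives an SDP with blocks of order $k$
\cite{AM,BCPT}. Hu and Xu \cite{HX} studied this partial FR for relaxations of
binary programs. They proved that the DD and SDD searches end at a face
described by fixed variables and groups of equal variables. They also gave a
relaxation whose degeneracy escapes every proper factor-width cone.

Their results describe what a restricted search returns. A user also needs to
know whether the result is the minimal face, since otherwise Slater's condition
still fails. Which constraints guarantee that it is? Does a larger search cone
extend the guarantee to more constraints? Where the guarantee fails, can some
other inexpensive algorithm find the minimal face?

We answer these questions in the following setting. Fix a finite list $\Gamma$
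of rational polyhedra, called constraint types. A relaxation may restrict any
tuple of matrix entries to a member of $\Gamma$. It may also equate two entries
or set an entry to zero, as the arrow constraints, the gangster constraints, and
the identities of a moment matrix do. We assume that at least one binary point
is feasible.

Our main result, Corollary~\ref{cor:dichotomy}, is a dichotomy. For some lists
$\Gamma$, DD-partial FR reaches the minimal face of every relaxation, in
polynomial time. For all other lists, no fixed factor width suffices, and
deciding Slater's condition is as hard as deciding feasibility of an arbitrary
SDP. There is no intermediate list for which the SDD or factor-width-$k$ search
always succeeds while the DD search does not. Unless semidefinite feasibility
can be decided in polynomial time, the DD search therefore succeeds on every
list for which any polynomial-time algorithm finds the minimal face.

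The first class contains all lists of two-term equations $a_1=\pm a_2$. It also
contains all lists made of convex hulls of Horn relations and down-closed
polytopes in the unit cube. This covers moment matrices of Horn formulas at
every level, Boolean quadric polytopes, and packing and knapsack constraints. A
single covering constraint type $a_1+a_2\geq1$, partitioning constraint type
$a_1+a_2=1$, or aggregated bound type $a_1+a_2\leq2a_3$ puts a list in the
second class.

Two earlier results on LP-based face identification are closest to ours. Hu
\cite{Hu} showed that an LP finds the minimal face of the Shor relaxation when
all additional constraints are linear in the original variables. Hu, Smith, and
Xu \cite{HSX} constructed an LP that identifies a face at least as small as a
factor-width-$k$ step does. Like affine FR \cite{HY}, their method may cut off
fractional solutions, and it does not guarantee strict feasibility. The primal
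approach of \cite{HXprimal} uses known feasible points; our hardness result
holds when one such point is given.

The proofs borrow two ideas. That high entrywise powers reduce positive
definiteness to $2\times2$ minors is known from tropical geometry
\cite{Yu,AGS}, and it has been applied to moment cones closed under entrywise
products \cite{BRSVY}. Classifying constraint types by closure properties goes
back to Schaefer \cite{Schaefer}, and the first gadget in
Section~\ref{sec:scaling} adapts the indicator problem of Jeavons, Cohen, and
Gyssens \cite{JCG}. What we add is the closure property that exactly determines
the success of partial FR, and a proof that any violation of it encodes
arbitrary SDPs.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the relaxations and extends partial FR to
linear inequalities. Section~\ref{sec:easy} introduces threshold maps and shows
that they make the DD search complete. Section~\ref{sec:hard} proves hardness
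in their absence and states the dichotomy. Section~\ref{sec:explicit} gives
explicit criteria and examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\Sy^N$ for the real symmetric matrices of order $N$, with the trace
inner product, and $\Sy^N_+$ for the PSD cone. Matrices in $\Sy^{n+1}$ are
indexed by $0,\ldots,n$. For $x\in\R^n$, set $\hat x:=(1,x^T)^T$. The dual of a
cone $\K$ is $\K^*$, and $\one$ is an all-ones vector. If $f$ is a scalar
function, then $f[a]$ and $f[Y]$ denote its entrywise application to a vector
and a matrix. Running times refer to the Turing model.

For a polyhedron $C$ and a point $b\in C$, let
\[
T_C(b):=b+\cone(C-b).
\]
This set is defined by the inequalities of $C$ that are tight at $b$. A point
$a$ belongs to it if and only if $b+\varepsilon(a-b)\in C$ for all small
$\varepsilon>0$.

\subsection{SDP relaxations with prescribed constraint types}

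A \emph{constraint type} is a rational polyhedron $C\subseteq\R^r$, where $r$
may depend on $C$. Throughout, $\Gamma$ is a finite set of constraint types.

\begin{defn}[$\Gamma$-relaxation]\label{def:relax}
Let $Q\subseteq\Sy^{n+1}$ be defined by the normalization and arrow constraints
\[
Y_{00}=1,\qquad Y_{ii}=Y_{0i}\quad(i=1,\ldots,n),
\]
and by finitely many constraints of the forms
\[
Y_{ij}=Y_{i'j'},\qquad Y_{ij}=0,\qquad
(Y_{i_1j_1},\ldots,Y_{i_rj_r})\in C\quad(C\in\Gamma).
\]
A tuple may repeat an entry. We call $Q\cap\Sy^{n+1}_+$ a
\emph{$\Gamma$-relaxation} if the binary set
$P:=\{x\in\{0,1\}^n\mid \hat x\hat x^T\in Q\}$ is nonempty.
\end{defn}

\emph{Slater's condition} means that $Q$ contains a positive definite matrix;
the linear inequalities need not hold strictly. The \emph{minimal face} is the
smallest face of $\Sy^{n+1}_+$ containing $Q\cap\Sy^{n+1}_+$. A face that
contains this set is minimal if and only if its relative interior meets $Q$.

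\subsection{Partial facial reduction}

The cone $\DD$ consists of the symmetric diagonally dominant matrices with
nonnegative diagonal. The cone $\FW_k$ is generated by the matrices $gg^T$ for
which $g$ has at most $k$ nonzero entries, and $\FW_2\supseteq\DD$ is the SDD
cone. A matrix $R$ lies in $\inte\FW_k^*$ if and only if its principal
submatrices of order at most $k$ are positive definite. It lies in $\inte\DD^*$
if and only if
\begin{equation}\label{eq:strictDD}
R_{pp}>0,\qquad 2|R_{pq}|<R_{pp}+R_{qq}\quad(p\neq q).
\end{equation}

Let $\K$ be one of these cones. Write the current face as
$\{VRV^T\mid R\succeq0\}$, starting from $V=I$, and put
$Q_V:=\{R\mid VRV^T\in Q\}$. A step of \emph{$\K$-partial FR} finds
\begin{equation}\label{eq:aux}
W\in\K\setminus\{0\}\quad\text{with}\quad
\langle W,R\rangle\leq0\ \text{ for all }R\in Q_V,
\end{equation}
and replaces $V$ by $VU$, where the columns of $U$ form a basis of $\ker W$.
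Every PSD matrix in $Q_V$ is orthogonal to $W$, so no feasible matrix is lost.
When $Q$ is affine, \eqref{eq:aux} is the auxiliary system of \cite{PP,HX}.

For $W\in\FW_2$, a graph search gives a basis $U$ with pairwise disjoint column
supports. For $W\in\DD$, its entries can be taken in $\{0,\pm1\}$
\cite[Section~3]{HX}. The DD and SDD procedures below use these bases, and
products of them have the same properties. Our results hold for every choice of
$W$ in \eqref{eq:aux}.

\begin{lem}[Termination test]\label{lem:stop}
System \eqref{eq:aux} has no solution if and only if $Q_V$ meets $\inte\K^*$.
\end{lem}
\begin{proof}
A nonzero $W\in\K$ is positive on $\inte\K^*$, which gives one direction. If
the two nonempty convex sets are disjoint, some $W\neq0$ satisfies
$\sup_{Q_V}\langle W,\cdot\rangle\leq\inf_{\K^*}\langle W,\cdot\rangle$. The
infimum is then finite, so it is zero and $W\in\K^{**}=\K$.
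\end{proof}

The next lemma is the structure theorem of Hu and Xu \cite{HX}, together with
the matrix supplied by Lemma~\ref{lem:stop}. We give a proof because $Q$ may
involve inequalities.

\begin{lem}[Terminal face]\label{lem:terminal}
When DD- or SDD-partial FR stops, the columns of $V$ can be scaled so that $V$
is a $\{0,1\}$ matrix with disjoint column supports and some $R\in Q_V$
satisfies \eqref{eq:strictDD}. All entries of any such $R$ are at most one.
\end{lem}
\begin{proof}
Take $R\in Q_V\cap\inte\K^*$ and $Y=VRV^T$. If $V_{ip}\neq0$, then
$Y_{ii}=Y_{0i}$ reads $V_{ip}^2R_{pp}=V_{ip}(VR)_{0p}$; this includes $i=0$.
Since $R_{pp}>0$, all nonzero entries of column $p$ are equal. Scale them to
one. For DD this only changes signs, which preserves \eqref{eq:strictDD}. For
SDD it keeps the principal submatrices of order at most two positive definite,
which implies \eqref{eq:strictDD}.

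Give the index $0$ to the column whose support contains row $0$. Then
$R_{00}=1$ and $R_{0p}=R_{pp}$, so \eqref{eq:strictDD} yields $R_{pp}<1$ for
$p\neq0$. The bound on the other entries follows from \eqref{eq:strictDD}.
\end{proof}

\section{Constraint types for which the DD search is complete}\label{sec:easy}

The matrix in Lemma~\ref{lem:terminal} satisfies all linear constraints but
need not be PSD. We will repair it by applying one scalar function to all of its
entries. This automatically preserves equalities between entries. The other
constraints need only be preserved to first order at a feasible binary point.

\subsection{Threshold maps}

A \emph{value set} is a finite set
$S\subseteq(-\frac12,\frac12)\cup(\frac12,1]$ containing $0$ and $1$. Let
$\beta(s)\in\{0,1\}$ be the integer nearest to $s\in S$. We call $s$ \emph{low}
if $\beta(s)=0$ and \emph{high} otherwise.

\begin{defn}[Threshold maps]\label{def:threshold}
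A map $f:S\to\R$ is \emph{admissible} if $f(0)=0$, $f(1)=1$, and
\[
f[a]\in T_C(\beta[a])
\quad\text{whenever } C\in\Gamma,\ a\in C\cap S^r,\ \beta[a]\in C.
\]
For a positive $\theta\in S$, a \emph{threshold map at $\theta$} is an
admissible map $g$ such that
\[
g(s)=0\ \text{ if }|s|<\theta,\qquad g(s)>0\ \text{ if }s\geq\theta.
\]
We say that $\Gamma$ \emph{admits threshold maps} if one exists for every value
set $S$ and every positive $\theta\in S$.
\end{defn}

The identity and $\beta$ are admissible. The admissible maps on $S$ form a
rational polyhedral cone translated to the apex $\beta$. This is true even if
$S$ contains irrational numbers, since the coefficients of the defining
inequalities come from $\Gamma$.

\subsection{Reaching the minimal face}

\begin{thm}[Completeness of DD- and SDD-partial FR]\label{thm:easy}
If $\Gamma$ admits threshold maps, then DD- and SDD-partial FR stop at the
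minimal face of every $\Gamma$-relaxation. This face has a $\{0,1\}$ basis
matrix with disjoint column supports, and it can be computed in time polynomial
in the encoding length of $Q$.
\end{thm}
\begin{proof}
Take $V$ and $R$ from Lemma~\ref{lem:terminal}. Fix $x\in P$ and write
$Y^*:=\hat x\hat x^T=VR^*V^T$ with $R^*\succeq0$. Replace $R$ by
$(1-\eta)R^*+\eta R$ for a small $\eta>0$. It remains in $Q_V$ and still
satisfies \eqref{eq:strictDD}. The entries of $Y:=VRV^T$, together with $0$,
now form a value set $S$, and $\beta[Y]=Y^*$.

Let $\theta_1>\cdots>\theta_m$ be the positive elements of $S$, and let $g_j$
be a threshold map at $\theta_j$. For $M>1$, define
\[
\lambda_j:=M^{3^{m-j}},\qquad
F:=\sum_{j=1}^m\lambda_jg_j,\qquad
f:=F\Big/\sum_{j=1}^m\lambda_j.
\]
The map $f$ is admissible by convexity.

We claim that $F[R]\succ0$ for large $M$. Put $c:=\min_jg_j(\theta_j)>0$ and
$c':=\max_{j,s}|g_j(s)|$. Each $g_i$ is nonnegative on positive values, so
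$F(\theta_j)\geq c\lambda_j$. Consider $p\neq q$ with
$R_{qq}\leq R_{pp}=\theta_j$. By \eqref{eq:strictDD}, $|R_{pq}|<\theta_j$, and
hence $g_i(R_{pq})=0$ for $i\leq j$. Since $\lambda_i\leq\lambda_j^{1/3}$ for
$i>j$,
\[
\frac{|F(R_{pq})|}{\sqrt{F(R_{pp})F(R_{qq})}}
\leq\frac{mc'\lambda_j^{1/3}}{c\lambda_j^{1/2}}
\leq\frac{mc'}{c}\,M^{-1/6}.
\]
Thus $F[R]$, scaled to have unit diagonal, tends to the identity as
$M\to\infty$. This proves the claim.

Each row of $V$ is zero or a standard unit vector, and $f(0)=0$. Therefore
$f[Y]=Vf[R]V^T$. This matrix satisfies the normalization constraint, the
equalities between entries, and the zero constraints. By admissibility, each of
its constrained tuples lies in $T_C(b)$, where $b$ is the corresponding tuple of
$Y^*$. For small $\varepsilon>0$, it follows that
\[
(1-\varepsilon)Y^*+\varepsilon f[Y]
=V\bigl((1-\varepsilon)R^*+\varepsilon f[R]\bigr)V^T\in Q.
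\]
The middle factor is positive definite, so the terminal face is minimal.

Finally, DD-partial FR takes at most $n$ steps. By LP duality, \eqref{eq:aux}
with the normalization $\operatorname{tr}W=1$ is a linear feasibility problem.
Its encoding length stays polynomial because $V$ has entries in $\{0,\pm1\}$ at
every step.
\end{proof}

The point $x$ and the threshold maps appear only in the proof. The algorithm
does not need to know them.

\section{Hardness in the absence of threshold maps}\label{sec:hard}

We now show that one missing threshold map suffices to encode any SDP. Small
PSD blocks with repeated entries already enforce some linear inequalities. The
missing map supplies one more, which multiplies a quantity by a constant
greater than one. Together they bound a sum from both sides, and this gives
linear inequalities with arbitrary integer coefficients.

\subsection{Block systems}

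A \emph{block system} has finitely many scalar variables, constraints of the
types in $\Gamma$, and \emph{blocks}. A block is a symmetric matrix $B$. The
entries of blocks and the arguments of constraints are variables or the
constants $0$ and $1$, and every variable occurs in a block. Write
\[
\widehat B:=\begin{pmatrix}1&\diag(B)^T\\ \diag(B)&B\end{pmatrix}.
\]
The system comes with a binary assignment $u^*$ that satisfies the constraints
and gives each block the form $zz^T$ with $z$ binary. A variable is \emph{low}
or \emph{high} according as $u^*$ assigns it $0$ or $1$.

An assignment $u$ is a \emph{strict solution} if it satisfies the constraints
and every $\widehat B(u)$ is positive definite. It is a \emph{first-order
solution} if
\begin{enumerate}[label=(\roman*)]
\item each constrained tuple lies in $T_C(b)$, where $b$ is its value at $u^*$;
\item each $\widehat B(u)$ is positive definite on
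$\ker\widehat B(u^*)=\hat z^\perp$.
\end{enumerate}
The values in a first-order solution need not lie in $[0,1]$.

\begin{lem}[From block systems to relaxations]\label{lem:assemble}
From a block system one can construct, in polynomial time, a
$\Gamma$-relaxation and a point of its binary set. The number $n$ is at most two
plus the total order of the blocks. The relaxation satisfies Slater's condition
if and only if the system has a first-order solution.
\end{lem}
\begin{proof}
Place the blocks on disjoint principal submatrices of $Y$ that avoid index $0$.
Equate all entries that carry the same variable, and impose the constraints on
these entries. Represent the constant $1$ by $Y_{00}$ and the constant $0$ by an
entry set to zero. If no block has a zero entry, add the block $aI_2$ with a new
low variable $a$. Entries joining different blocks are unconstrained. The
concatenation of the vectors $z$ belongs to $P$.

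A positive definite $Y\in Q$ gives a strict solution, and every strict solution
is a first-order solution. Conversely, let $u$ be a first-order solution. For
small $\varepsilon>0$, the assignment $u^*+\varepsilon(u-u^*)$ satisfies the
constraints. Its bordered blocks are
$(1-\varepsilon)\hat z\hat z^T+\varepsilon\widehat B(u)$, which are positive
definite for small $\varepsilon$ by a Schur complement. Set
$Y_{ij}:=Y_{ii}Y_{jj}$ for $i,j$ in different blocks. The Schur complement of
$Y_{00}$ is then block diagonal and positive definite, so $Y\succ0$.
\end{proof}

We use three elementary blocks:
\[
B_1(a,b)=\begin{pmatrix}a&b\\b&a\end{pmatrix},\quad
B_2(a,b)=\begin{pmatrix}a&b\\b&b\end{pmatrix},\quad
B_3(a,b,c,d)=\begin{pmatrix}a&c&d&b\\c&c&b&b\\d&b&d&b\\b&b&b&b\end{pmatrix}.
\]
Table~\ref{tab:blocks} lists their first-order conditions. If $a$ is the
constant $1$, we delete the first row and column of $B_2$ or $B_3$ and drop the
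condition $a<1$. If $b$ is the constant $0$, we delete the last row and column
of $B_3$ and drop the condition $b>0$.

\begin{table}[ht]
\centering
\caption{First-order conditions of the elementary blocks.}\label{tab:blocks}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Block & Arguments & Conditions\\
\hline
$B_1(a,b)$ & low & $|b|<a$\\
$B_2(a,b)$ & high & $b<a<1$\\
$B_3(a,b,c,d)$ & low & $c+d<a+b$, \ $0<b<\min(c,d)$\\
$B_3(a,b,c,d)$ & high & $c+d<a+b$, \ $b<\min(c,d)$, \ $a<1$\\
$B_3(a,0,c,d)$ & $a,c$ high, $d$ low & $c+d<a$, \ $d>0$, \ $a<1$\\
\hline
\end{tabular}
\end{table}

The first row is immediate. The others follow from the usual diagonalization of
a moment matrix \cite{Laurent}. The matrix $\widehat B_3$ is a weighted sum of
the matrices $\hat z\hat z^T$ with
\[
\begin{array}{c|ccccc}
z&0000&1000&1100&1010&1111\\ \hline
\text{weight}&1-a&a+b-c-d&c-b&d-b&b
\end{array}
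\]
The five vectors $\hat z$ form a basis. Hence $\widehat B_3$ is positive
definite on the orthogonal complement of one of them exactly when the other
weights are positive. For $\widehat B_2$, use $z=00,10,11$ with weights $1-a$,
$a-b$, $b$. Each deletion removes one vector of weight zero and leaves a basis.

\subsection{A scaling inequality from a missing threshold map}\label{sec:scaling}

We store positive numbers as distances from an origin. A \emph{frame} is a pair
$(o,\sigma)$. In the \emph{low frame}, $o=0$ and $\sigma=1$. In a \emph{high
frame}, $\sigma=-1$ and $o$ is either the constant $1$ or a high variable. A
\emph{register} is a variable $u$ that is low in the low frame and high in a
high frame. Its \emph{content} $y$ is defined by
\[
u=o+\sigma y.
\]
We write $p\lhd q$ for $\sigma p<\sigma q$, so that $y\lhd y'$ means $u<u'$.

A \emph{gadget} for a strict inequality between contents is a block system with
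two properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{Soundness.} Every first-order solution satisfies the inequality.
\item \emph{Extension.} Any positive contents that satisfy the inequality extend
to a first-order solution. If $o$ is a variable, this is required for every
sufficiently negative value of $o$.
\end{enumerate}
Different gadgets share only their argument registers and $o$. Finitely many of
them can thus be extended simultaneously: choose all contents first and $o$
last. The block $B_1(u',u)$ or $B_2(u',u)$, according to the frame, is a gadget
for $y\lhd y'$.

\begin{lem}[Scaling gadget]\label{lem:scaling}
If $\Gamma$ does not admit threshold maps, then there are a frame, a rational
number $\rho>1$, and a gadget for $y_1\lhd\rho y_2$.
\end{lem}
\begin{proof}
Suppose that the value set $S$ has no threshold map at $\theta$. This remains
true if we enlarge $S$, because threshold maps restrict to smaller value sets.
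If $\theta$ is low, add an element $\theta'\in(0,\theta)$ that exceeds $|s|$ for
every other $s\in S$ with $|s|<\theta$. In either case, then add a low element
$\mu$ that exceeds $|s|$ for every other low $s$.

Let $\Lambda$ be the set of maps $d:S\to\R$ such that $\beta+d$ is admissible
and
\begin{equation}\label{eq:order}
|d(s)|\leq d(t)\quad(s,t\text{ low},\ |s|<t),
\qquad
d(s)\leq d(t)\quad(s,t\text{ high},\ s<t).
\end{equation}
This is a rational polyhedral cone, and $d(0)=d(1)=0$ on it. Let $\Lambda^\circ$
be the subset on which all of \eqref{eq:order} holds strictly. It contains
$d_0(s):=s-\beta(s)$. Since $\Lambda^\circ+\Lambda\subseteq\Lambda^\circ$, it is
dense in $\Lambda$.

Introduce a variable $v_s$ for each $s\in S\setminus\{0,1\}$, low or high as $s$
is, and put $v_0:=0$ and $v_1:=1$. Impose $(v_{a_1},\ldots,v_{a_r})\in C$ for
each pair $(C,a)$ in Definition~\ref{def:threshold}. For each pair $(s,t)$ in
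\eqref{eq:order}, add $B_1(v_t,v_s)$ or $B_2(v_t,v_s)$. The first-order
solutions of this block system are exactly the maps $v=\beta+d$ with
$d\in\Lambda^\circ$.

\emph{Case 1: $\theta$ is low.}
No $d\in\Lambda$ has $d(\theta')=0<d(\theta)$. Otherwise, by \eqref{eq:order},
$\beta+\varepsilon d$ would be a threshold map at $\theta$ for small
$\varepsilon>0$. The image of $\Lambda$ under
$d\mapsto(d(\theta),d(\theta'))$ is therefore a rational polyhedral cone in
$\R^2_+$ that omits $(1,0)$. It follows that
\[
\rho:=\max\{d(\theta)/d(\theta')\mid d\in\Lambda,\ d(\theta')>0\}
\]
is finite and rational. The element $d_0$ shows that $\rho>1$.

Work in the low frame, and add blocks $B_1$ for $y_1<v_\theta$ and
$v_{\theta'}<y_2$. Every first-order solution then has $y_1<\rho y_2$.
Conversely, let $0<y_1<\rho y_2$. By density, some $d\in\Lambda^\circ$ has
$d(\theta)/d(\theta')>y_1/y_2$, and a positive multiple of $d$ satisfies the two
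added inequalities.

\emph{Case 2: $\theta$ is high.}
Call a high $t\in S$ \emph{good} if some $d\in\Lambda$ vanishes on the low
elements, equals $-1$ on the high elements below $t$, and has $d(t)>-1$. In that
case $\beta+d$ is a threshold map at $t$, so $\theta$ is not good. Redefine
$\theta$ as the largest high element that is not good. The smallest high element
$\omega$ is good, by taking $d=0$. Hence there is a next high element
$\theta'$ below $\theta$. For $d\in\Lambda$, set
\[
h(d):=d(\theta)-d(\theta'),\qquad
H(d):=d(\theta)-d(\omega)+d(\mu).
\]
Then $0\leq h\leq H$. Suppose that $H(d)=h(d)>0$. Then $d(\mu)=0$ and
$d(\omega)=d(\theta')<d(\theta)\leq0$, so $d/|d(\theta')|$ shows that $\theta$
is good, a contradiction. The image of $\Lambda$ under $(h,H)$ is thus a
rational polyhedral cone that omits $(1,1)$. Since $h(d_0)>0$, the number
\[
\rho:=\min\{H(d)/h(d)\mid d\in\Lambda,\ h(d)>0\}
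\]
exists, is rational, and exceeds one.

Work in the high frame with $o:=v_\theta$. Add the blocks
$B_2(u_2,v_{\theta'})$ and $B_3(v_\omega,0,u_1,v_\mu)$, where $u_i=o-y_i$. They
impose $v_{\theta'}<u_2$ and $u_1+v_\mu<v_\omega$, that is,
\begin{equation}\label{eq:highgadget}
y_2<h(d),\qquad H(d)<y_1.
\end{equation}
Their other conditions hold whenever $y_2>0$ and $d\in\Lambda^\circ$. By
\eqref{eq:highgadget}, every first-order solution has $y_1>\rho y_2$, which is
$y_1\lhd\rho y_2$.

Conversely, let $y_1>\rho y_2>0$. Density and scaling give $d\in\Lambda^\circ$
satisfying \eqref{eq:highgadget}. If $\theta=1$, then $o$ is constant and we are
done. Otherwise, the next element above $\theta$ is good; let $d^+$ witness
this. For $\lambda\geq0$, the map $d+\lambda d^+$ lies in $\Lambda^\circ$, has
the same values of $h$ and $H$, and lowers $o$ by $\lambda$. Every sufficiently
negative value of $o$ is therefore attained.
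\end{proof}

\subsection{Arbitrary linear inequalities}

\begin{lem}[Linear inequalities]\label{lem:linear}
In the frame of Lemma~\ref{lem:scaling}, let $c$ be an integer vector with
entries of both signs. Then $\sum_ic_iy_i>0$ has a gadget of size linear in the
encoding length of $c$, and it can be constructed in polynomial time.
\end{lem}
\begin{proof}
We proceed in five steps. Auxiliary contents are stored in new registers.

\emph{Step 1: $y_2+y_3\lhd y_1$.}
Impose $y'\lhd y_1$. Add $B_3(u',0,u_2,u_3)$ in the low frame and
$B_3(o,u',u_2,u_3)$ in a high frame. Either block imposes $u_2+u_3<u'+o$, which
is $y_2+y_3\lhd y'$. Its other conditions hold when $y'$ is close to $y_2+y_3$.

\emph{Step 2: $2y_1\lhd y_2+y_3$, with extension required only when $y_2<y_3$.}
Here we also allow $y_2=0$, with $u_2=o$. Impose $y_1\lhd y'$. Add
$B_3(u_3,u_2,u',u')$ in the low frame and $B_3(u_2,u_3,u',u')$ in a high frame.
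Either block imposes $2y'\lhd y_2+y_3$. When $y_2<y_3$, its first argument
exceeds its second. Its other conditions then hold for $y'$ close to
$(y_2+y_3)/2$.

\emph{Step 3: $y_1\lhd2y_2$.}
Fix integers $0<p<q$, and put $s_0:=0$ and $s_q:=y_2$. Using Step~2, impose
\[
2s_i\lhd s_{i-1}+s_{i+1}\quad(0<i<q),\qquad y_1\lhd s_p.
\]
The sequence $\sigma s_i$ is then convex, so $y_1\lhd(p/q)y_2$. For the
extension, take $s_i=(i/q)y_2-\sigma\eta\,i(q-i)$ with small $\eta>0$; this
sequence is increasing. We thus have a gadget for $y_1\lhd(p/q)y_2$. Now choose
$j$ with $\rho^j>2$, let $p/q=2/\rho^j$, and compose this gadget with $j$ copies
of the scaling gadget.

\emph{Step 4: $y_1\lhd y_2+y_3$.}
Imposing $y_1\lhd2y'$ and $2y'\lhd y_2+y_3$ gives this inequality, with
extension when $y_2<y_3$. To remove that restriction, use this construction
twice and Step~1 once to impose
\[
w\lhd y_2+T,\qquad w'\lhd y_3+w,\qquad T+y_1\lhd w'.
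\]
Their sum is $y_1\lhd y_2+y_3$. For the extension, choose $T>\max(y_2,y_3)$ and
make the first two inequalities nearly tight.

\emph{Step 5: general coefficients.}
In either frame, Steps 1 and 4 provide gadgets for both $y_1<y_2+y_3$ and
$y_1>y_2+y_3$. Their sizes depend only on $\Gamma$. Write the desired inequality
as $\ell_-(y)<\ell_+(y)$, where both sides have nonnegative integer coefficients
and are nonzero. Repeated doubling evaluates each side with a linear number of
additions. Introduce a register for each addition. Require its content to exceed
the sum of its inputs on the left side, and to be smaller than that sum on the
right side. Finally, compare the two outputs. This is sound because addition is
monotone. For the extension, take all contents sufficiently close to their exact
values.
\end{proof}

\subsection{The reduction from semidefinite feasibility}

\emph{Semidefinite feasibility} asks, for integer symmetric matrices
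$A_0,\ldots,A_p$, whether some real $\xi$ satisfies
$A_0+\sum_i\xi_iA_i\succeq0$. By splitting variables, we may require $\xi\geq0$.
We use the following consequence of the solution bound of Porkolab and Khachiyan
\cite{PK}. There is a fixed polynomial $q$ in the input length such that every
feasible instance has a solution with $\sum_i\xi_i\leq2^{2^q}$. Repeated
squaring then converts the problem into a system of strict inequalities.

\begin{lem}[A strict form of infeasibility]\label{lem:source}
From an instance of semidefinite feasibility one can compute, in polynomial
time, nonzero integer matrices $G_1,\ldots,G_m\in\Sy^N$ such that the instance
is infeasible if and only if some $Z$ satisfies
\begin{equation}\label{eq:source}
Z\succ0,\qquad\langle G_l,Z\rangle>0\quad(l=1,\ldots,m).
\end{equation}
\end{lem}
\begin{proof}
Let $\lambda=(\xi,t_1,\ldots,t_q,\tau)\geq0$, put $t_0:=\tau/2$, and consider
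the homogeneous system
\[
t_qA_0+\sum_i\xi_iA_i\succeq0,\qquad
\sum_i\xi_i\leq\tau,\qquad
\begin{pmatrix}t_j&t_{j-1}\\t_{j-1}&\tau\end{pmatrix}\succeq0,\quad
t_j\leq\tau\quad(j=1,\ldots,q).
\]
A nonzero solution has $\tau>0$, hence $t_q>0$, and so $\xi/t_q$ solves the
instance. Conversely, a solution of the instance within the stated bound gives
a nonzero solution here: take $\tau=1$ and $t_j=2^{-2^j}$, and multiply $\xi$ by
$t_q$.

After clearing denominators, write the system as one block diagonal inequality
$-\sum_l\lambda_lG_l\succeq0$. Each $G_l$ is nonzero because each variable
occurs in a scalar inequality. By the conic form of Gordan's theorem, there is
no nonzero solution $\lambda\geq0$ exactly when \eqref{eq:source} is solvable.
\end{proof}

\begin{thm}[Hardness and failure of every factor width]\label{thm:hard}
Suppose that $\Gamma$ does not admit threshold maps.
\begin{enumerate}[label=\textup{(\roman*)}]
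\item Deciding Slater's condition for $\Gamma$-relaxations is polynomial-time
Turing equivalent to semidefinite feasibility. This remains true if a point of
$P$ is part of the input.
\item For every $k\geq1$, there is a $\Gamma$-relaxation with
$n=O_\Gamma(k^2)$ that fails Slater's condition and on which $\FW_k$-partial FR
takes no step.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Given \eqref{eq:source}, introduce registers
$u_{ij}=u_{ji}=o+\sigma y_{ij}$ for $i,j\in\{1,\ldots,N,*\}$. Add the \emph{main
block} $B:=(u_{ij})$, and define
\[
Z(y)_{ij}:=\sigma(y_{ij}-y_{i*}-y_{j*}+y_{**})\qquad(1\leq i,j\leq N).
\]
Each $\langle G_l,Z(y)\rangle$ is a nonzero integer linear form whose
coefficients sum to zero. Impose $\langle G_l,Z(y)\rangle>0$ by
Lemma~\ref{lem:linear}. We claim that the resulting block system has a
first-order solution if and only if \eqref{eq:source} is solvable.

The kernel of $\widehat B(u^*)$ consists of the vectors $(w_0,w)$ with $w_0=0$
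in the low frame, and with $w_0=-\one^Tw$ in a high frame. It contains the
vectors $(0,e_i-e_*)$, and $Z(y)$ is the matrix of $\widehat B$ on these
vectors. A first-order solution therefore has $Z(y)\succ0$ and solves
\eqref{eq:source}.

Conversely, let $Z$ solve \eqref{eq:source}. Extend it to $\bar Z$ by a zero row
and column indexed by $*$, and put $y_{ij}:=T+\sigma\bar Z_{ij}$. For large $T$
these contents are positive, and $Z(y)=Z$, so all gadgets extend. The main block
is $B=(o+\sigma T)\one\one^T+\bar Z$. Use $t:=\one^Tw$ and
$w':=(w_1,\ldots,w_N)$ as coordinates on $\ker\widehat B(u^*)$. The quadratic
form of $\widehat B$ there is
\begin{equation}\label{eq:mainform}
\begin{cases}
Tt^2+w'^TZw'&\text{in the low frame},\\
(1-o+T)t^2-2t\diag(Z)^Tw'+w'^TZw'&\text{in a high frame}.
\end{cases}
\end{equation}
For large $T$, this form is positive definite for all $o\leq1$. The claim
follows.

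With Lemmas~\ref{lem:assemble} and~\ref{lem:source}, the claim reduces
semidefinite infeasibility to Slater's condition for a $\Gamma$-relaxation with
a known binary point. For the reverse reduction, homogenize the constraints of
$Q$ by multiplying their constant terms by $Y_{00}$. Slater's condition holds
exactly when these constraints have a solution with $Y\succeq I$.

(ii) Apply the same construction with $N=k+1$ and the single matrix
$G_1=-\one\one^T$. The relaxation has $n=O_\Gamma(k^2)$. It fails Slater's
condition because \eqref{eq:source} has no solution. Now take
\[
Z:=I-c\one\one^T,\qquad \frac1{k+1}<c<\frac1k.
\]
Then $\langle G_1,Z\rangle>0$, and all principal submatrices of $Z$ of order $k$
are positive definite. Define the contents from $Z$ as above, and extend all
gadgets. Consider any principal submatrix of the main block on $*$ and $k$ other
indices. By \eqref{eq:mainform}, it satisfies the first-order condition for
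large $T$.

There are finitely many such submatrices, so one $T$ and one $\varepsilon$ serve
for all of them in the proof of Lemma~\ref{lem:assemble}. That proof yields
$Y\in Q$ whose principal submatrices of order at most $k$ are all positive
definite. By Lemma~\ref{lem:stop}, $\FW_k$-partial FR takes no step.
\end{proof}

Since $\DD\subseteq\FW_2$, Theorems~\ref{thm:easy} and~\ref{thm:hard} combine
as follows.

\begin{cor}[Dichotomy]\label{cor:dichotomy}
For every finite set $\Gamma$ of rational polyhedra, exactly one of the
following holds for the relaxations in Definition~\ref{def:relax}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Gamma$ admits threshold maps. DD-partial FR computes the minimal face of
every $\Gamma$-relaxation in polynomial time.
\item $\Gamma$ does not admit threshold maps. For every $k$, both DD- and
$\FW_k$-partial FR miss the minimal face of some $\Gamma$-relaxation. Deciding
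Slater's condition for $\Gamma$-relaxations is polynomial-time Turing equivalent
to semidefinite feasibility.
\end{enumerate}
\end{cor}

\section{Explicit classification of constraint types}\label{sec:explicit}

Definition~\ref{def:threshold} quantifies over all value sets. For two broad
families of lists, it reduces to a test on each constraint type separately.

\subsection{Polytopes in the unit cube}

Write $a^{\circ m}$ for the entrywise $m$th power of $a$. Call a polytope
$C\subseteq[0,1]^r$ \emph{stable} if
\[
a^{\circ m}\in T_C(b)\quad\text{for all large }m
\]
whenever $b\in C$ is binary, $a\in C$, and $\|a-b\|_\infty<\frac12$.

Stability is a sign condition. Let $c^Ta\geq c_0$ be a defining inequality of
$C$ that is tight at $b$. Let $1=\theta_1>\theta_2>\cdots$ list the number $1$
and the positive entries of $a$. Define $\gamma_j$ as the sum of the $c_i$ with
$a_i=\theta_j$, and subtract $c_0$ from $\gamma_1$. For any $f$ with $f(0)=0$
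and $f(1)=1$,
\begin{equation}\label{eq:levels}
c^Tf[a]-c_0=\sum_j\gamma_jf(\theta_j).
\end{equation}
Thus $C$ is stable if and only if, for all such $a$, $b$, and $(c,c_0)$, the
first nonzero $\gamma_j$ is positive whenever there is one.

\begin{prop}[Criterion for polytopes]\label{prop:cube}
A finite set $\Gamma$ of rational polytopes in unit cubes admits threshold maps
if and only if each of its members is stable.
\end{prop}
\begin{proof}
Suppose that all members are stable. Given $S$ and $\theta$, define $g(s):=s^m$
for $s\geq\theta$ and $g(s):=0$ otherwise. Admissibility of $g$ amounts to
nonnegativity of finitely many sums \eqref{eq:levels}. Each of them vanishes or
has a positive leading term, so $g$ is a threshold map for large $m$.

Conversely, suppose that the first nonzero $\gamma_j$ is negative. Let $S$
consist of $0$, $1$, and the entries of $a$. A threshold map $g$ at $\theta_j$
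would make \eqref{eq:levels} equal to $\gamma_jg(\theta_j)<0$, contrary to
admissibility.
\end{proof}

A set $H\subseteq\{0,1\}^r$ is a \emph{Horn relation} if it is closed under the
entrywise product $b\wedge b'$. These sets are the solution sets of Horn
formulas.

\begin{cor}[$0/1$ polytopes]\label{cor:horn}
The polytope $\conv(H)$ is stable if and only if $H$ is a Horn relation.
\end{cor}
\begin{proof}
Put $C=\conv(H)$. If $H$ is Horn, then $C$ is closed under entrywise products by
bilinearity, and hence it is stable.

Conversely, let $C$ be stable and $b,b'\in H$. We show that $b\wedge b'\in H$ by
induction on the number of ones in $b$. We may assume that $b\wedge b'\neq b$.
The powers of $\frac34b+\frac14b'$ converge to $b\wedge b'$, so
$b\wedge b'\in T_C(b)$. Hence $(1-\varepsilon)b+\varepsilon(b\wedge b')\in C$
for small $\varepsilon>0$. Write this point as a convex combination of elements
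of $H$. Each element $b''$ that is used satisfies $b\wedge b'\leq b''\leq b$,
and one of them differs from $b$. Induction gives
$b\wedge b'=b''\wedge b'\in H$.
\end{proof}

Table~\ref{tab:examples} records some common constraint types. A down-closed
polytope is stable because $0\leq a^{\circ m}\leq a$. The averaging inequality is
stable because $t^m$ is convex. For each unstable type, the table gives a pair
$(b,a)$ that violates the definition.

\begin{table}[ht]
\centering
\caption{Examples. Each type includes the bounds $0\leq a_i\leq1$.}
\label{tab:examples}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcl}
\hline
Constraint type & Stable & Reason\\
\hline
Precedence, $a_1\leq a_2$ & yes & Horn\\
Boolean quadric polytope of any order & yes & Horn\\
Packing and knapsack, with nonnegative data & yes & down-closed\\
Averaging, $2a_1\leq a_2+a_3$ & yes & convexity\\
Covering or partitioning, $a_1+a_2\geq1$ or $=1$ & no
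 & $b=(1,0)$, $a=(\frac34,\frac14)$\\
Disjunction, $a_1\leq a_2+a_3$ & no & $b=0$, $a=(\frac25,\frac15,\frac15)$\\
Aggregated bound, $a_1+a_2\leq2a_3$ & no & $b=0$, $a=(\frac25,0,\frac15)$\\
\hline
\end{tabular}
\end{table}

These results apply to higher-order relaxations as well. Consider a Horn formula
in variables $z_1,\ldots,z_p$ and a family $\mathcal I$ of subsets of
$\{1,\ldots,p\}$ that contains $\emptyset$. A \emph{moment relaxation} requires
$(y_{I\cup J})_{I,J\in\mathcal I}\succeq0$ and $y_\emptyset=1$. It also imposes
any selection of the following equations on moments that occur in this matrix:
\begin{itemize}
\item $y_K=y_{K\cup\{j\}}$, where $K$ contains the body of a clause with head
$z_j$;
\item $y_K=0$, where $K$ contains the body of a clause with no head.
\end{itemize}
Level $t$ corresponds to taking all subsets of size at most $t$.

\begin{cor}[Moment relaxations of Horn formulas]\label{cor:moment}
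For a satisfiable Horn formula, DD-partial FR computes the minimal face of every
moment relaxation in time polynomial in the size of the relaxation. This remains
true after adding stable constraints on tuples of moments, provided that some
solution of the formula satisfies them.
\end{cor}
\begin{proof}
Regard each monomial $\prod_{i\in I}z_i$, with
$I\in\mathcal I\setminus\{\emptyset\}$, as a binary variable. The moment
identities and the clause equations equate entries or set them to zero, and they
include the arrow constraints. Apply Proposition~\ref{prop:cube} and
Theorem~\ref{thm:easy} to the list of added constraint types.
\end{proof}

\subsection{Equality constraints}

We turn to affine constraint types, which give relaxations of the form studied
in \cite{HX}. No bounds are included, so entries may be negative. A type with no
binary point cannot occur in a $\Gamma$-relaxation and may be discarded. Since
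feasible matrices have all entries at most one, we compare each type with
\[
C':=\aff\{a\in C\mid a\leq\one\}.
\]

\begin{prop}[Criterion for equations]\label{prop:affine}
Let $\Gamma$ consist of rational affine subspaces, each containing a binary
point. Then $\Gamma$ admits threshold maps if and only if, for each
$C\in\Gamma$, the subspace $C'$ is defined by equations of the forms
\begin{equation}\label{eq:twoterm}
a_i=0,\qquad a_i=1,\qquad a_i=a_j,\qquad a_i=-a_j.
\end{equation}
\end{prop}
\begin{proof}
Put $g(s):=\operatorname{sign}(s)$ for $|s|\geq\theta$ and $g(s):=0$ otherwise.
This map preserves \eqref{eq:twoterm}, and every tuple in $C\cap S^r$ lies in
$C'$. This proves sufficiency.

For necessity, fix a binary $b\in C$. Choose $a\in C'$ with $a\leq\one$ and
$\|a-b\|_\infty<\frac12$, generic in the sense that every equation
\eqref{eq:twoterm} that holds at $a$ holds throughout $C'$. Let $E\supseteq C'$
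be the affine subspace defined by these equations. Call the distinct numbers
$|a_i|\in(0,1)$ the \emph{levels} of $a$. Their number is $\dim E$. It suffices
to find, for each level, a direction of $C'$ that is nonzero at that level and
zero at all smaller levels. Such directions are linearly independent, and so
$C'=E$.

Let $S$ consist of $0$, $1$, the entries of $a$, and the negatives of its low
entries. Let $g_\theta$ denote a threshold map on $S$. The subspace $C'$ is
obtained from $C$ by setting certain coordinates to one. Since $T_C(b)=C$, we
have $g_\theta[a]\in C'$. For a high level $\theta$, the required direction is
$g_\theta[a]-g_1[a]$.

These directions span all directions of $E$ supported on high levels. In
particular, the high part of $a-b$ is a direction of $C'$, and hence so is its
low part. The vector $\tilde a$ obtained by negating the low entries of $a$
therefore lies in $C'$. For a low level $\theta$, one of $a$ and $\tilde a$ has
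an entry equal to $\theta$; call it $a'$. Then $g_\theta[a']-g_1[a]$ is the
required direction.
\end{proof}

\begin{remark}[Size of Slater points]
Polynomial time in Theorem~\ref{thm:easy} does not come from good conditioning.
Take $\Gamma=\emptyset$, low variables $\tau,t_0,\ldots,t_q$, the block
$B_3(t_0,0,\tau,\tau)$, and the blocks
$\left(\begin{smallmatrix}t_j&t_{j-1}\\t_{j-1}&\tau\end{smallmatrix}\right)$ for
$j=1,\ldots,q$. This is a version of Khachiyan's repeated-squaring example; see
\cite{Ramana,PK}. By Lemma~\ref{lem:assemble}, the relaxation satisfies Slater's
condition. Every Slater point has $t_q<1$ and $t_q/\tau>2^{2^q}$, so a rational
one needs at least $2^q$ bits. The DD search certifies that such a point exists
without writing it down.
\end{remark}

\begin{remark}[Scope of the classification]
Corollary~\ref{cor:dichotomy} concerns the worst case over all
$\Gamma$-relaxations. A larger search cone can still help on an individual
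instance. The hardness proof uses the freedom to equate off-diagonal entries, so
it does not conflict with the result of \cite{Hu} for constraints on the diagonal
alone. It also concerns the minimal face of the given relaxation, and does not
apply to methods that first strengthen the relaxation.

For lists outside Propositions~\ref{prop:cube} and~\ref{prop:affine}, the
dichotomy holds, but we have not given a finite test for
Definition~\ref{def:threshold}.
\end{remark}

\section{Conclusion}

For relaxations of nonempty binary sets in which entries may be equated or set
to zero, one closure property decides whether a finite list of rational
constraint types can be handled by partial FR. When threshold maps exist, the
fixed variables and equality groups found by the DD search account for all of
the degeneracy in the PSD constraint. At most $n$ linear programming steps then
restore Slater's condition. When a threshold map is missing, the same constraint
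types encode arbitrary semidefinite feasibility, and every fixed factor width
fails.

A guarantee of reaching the minimal face is thus determined by the constraints
in the model, and passing from the DD cone to a larger factor-width cone does not
extend it. It remains open to classify constraint types when equalities between
arbitrary entries are not available.

\end{document}
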